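\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\sO}{\mathcal{O}}
\newcommand{\sS}{\mathcal{S}}
\newcommand{\sA}{\mathcal{A}}
\newcommand{\sF}{\mathcal{F}}
\newcommand{\sG}{\mathcal{G}}
\newcommand{\sT}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Cf}{C_\flat}
\DeclareMathOperator{\sgn}{sgn}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\title{Intra-Option Tournaments: Evaluating Hierarchical Policies\\ with Error Independent of the Number of Options}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
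Intra-Option Fitted Q-Evaluation (IO-FQE; Deng and Hanna, 2026) evaluates a hierarchical policy from primitive transitions by minimizing a squared loss summed over its $K$ options. How its error depends on $K$ was left open. We show that this loss can waste a factor $K$ in sample size, even with four candidate functions and constant coverage. We then remove the factor. Our estimator compares candidates in pairs and selects, for each pair and each input, the options that best separate them. For a Bellman-complete class $\sF$ and $N$ transitions, its error is of order $R_{\max}(1-\gamma)^{-2}\sqrt{\Cf\log|\sF|/N}$, where $\Cf$ measures coverage of primitive state-action pairs only. The bound holds for both variants of IO-FQE and for infinite option sets. It has no Monte Carlo term and needs no bound on the importance weights of individual options. At fixed discount it is minimax optimal. When every option has its own linear head on a shared learned layer of width $D$, the number of parameters grows with $K$, yet we still obtain an error bound independent of $K$. In that model an unlimited option library multiplies the cost of learning the shared layer by $D$, up to logarithms of $N$, and we prove that this factor is necessary.
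\end{abstract}

\section{Introduction}

Off-policy evaluation (OPE) asks for the value of a policy that has not been run, given logs of other behavior. A hierarchical policy carries an internal variable, the active option \citep{sutton1999}, that such logs usually do not record. The environment, however, responds only to primitive actions, so one logged transition is informative about all options at once \citep{sutton1998}. One may therefore hope that a large library of options requires no more data than a small one.

The closest work is that of \citet{deng2026}, whose IO-FQE runs fitted Q-evaluation on states augmented with the option. Its action-conditioned (AC) variant learns $Q(s,o,a)$. Its behavior-estimation (BE) variant learns $Q(s,o)$ using importance weights. Their two main theorems bound the final error by an assumed regression error, summed over the $K$ options, times coverage coefficients of the augmented space. For a finite class $\sF$, the usual least-squares bound on that regression error is proportional to $K\log|\sF|/N$. The same factor $K$ appears if one attaches a uniformly random option to each transition and applies a guarantee for flat MDPs. Deng and Hanna leave open both the statistical scaling in $K$ and the extension to infinite option sets.

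In this paper we introduce Intra-Option Tournament Evaluation (IO-TE). The difficulty it addresses is that the $K$ targets of a transition share one next state. Their noise can add up coherently and drown the signal of the option that matters. Which option matters at a given state is unknown, because it depends on the dynamics. IO-TE does not try to find out. To compare two candidates, it uses at each input the combination of options on which their disagreement is largest relative to the noise. Up to a constant, this combination is at least as informative as the one prescribed by the unknown occupancy measure.

We make three contributions. First, we prove that the factor $K$ is a real cost of IO-FQE, and that the BE variant also pays for the largest importance weight (Proposition~\ref{prop:ls}). Second, we prove an error bound for IO-TE that removes both costs and the Monte Carlo term (Theorem~\ref{thm:main}), together with a matching minimax lower bound (Theorem~\ref{thm:lowerfinite}). Third, we treat the architecture with a shared layer and one linear head per option. We prove an upper bound independent of $K$ (Theorem~\ref{thm:shared}) and show that it is tight up to logarithms (Theorem~\ref{thm:lowershared}).

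\section{Problem Formulation}
\label{sec:problem}

This section fixes the model, recalls the existing bounds, and shows where least squares loses.

\subsection{The MDP, the Dataset, and the Target Policy}

Consider an MDP $(\sS,\sA,P,R,\gamma,\rho_0)$ with $|R|\le R_{\max}$. Put $H=1/(1-\gamma)$ and $B=HR_{\max}$. The dataset consists of $N$ independent transitions $(s,a,r,s')$, where $(s,a)$ has law $\nu(\dd s,\dd a)=\nu_{\sS}(\dd s)p(\dd a\mid s)$, $r=R(s,a)$, and $s'\sim P(\cdot\mid s,a)$.

The known target policy $\Pi$ has an option set $\sO$ of size $K\le\infty$. While option $o$ is active, actions are drawn from $\pi_o(\cdot\mid s)$. On arrival in $s'$ the option ends with probability $\beta_o(s')$. At time zero and after each termination, a new option is drawn from $\mu(\cdot\mid s)$ at the current state $s$. The spaces $\sS,\sA,\sO$ are standard Borel, and all given functions and kernels are Borel. Let $J(\Pi)$ be the expected discounted return and let
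\[
d^\Pi=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathrm{Law}(s_t,o_t,a_t).
\]

\begin{definition}[Flat coverage]
Let $\omega(s,a)$ be the density of the $(s,a)$-marginal of $d^\Pi$ with respect to $\nu$. Define $\Cf=\|\omega\|_{L_\infty(\nu)}$ and $C_2=\E_\nu\,\omega^2$. We assume that $\omega$ exists, so that $1\le C_2\le\Cf$.
\end{definition}

\subsection{Two Representations of the Option Value}

We treat both variants together by writing $x=(s,a)$ for AC and $x=s$ for BE. We also use $\nu$ and $d^\Pi$ for the induced laws of $x$ and $(x,o)$. Under $\Pi$, the process $(x_t,o_t)$ is a Markov chain with some kernel $P^\Pi$. The value $Q^\Pi(x,o)$ is the fixed point of $\sT f=\bar R+\gamma P^\Pi f$, where $\bar R(x,o)$ is the expected immediate reward.

For AC, set $w_o=\hat w_o=1$ and $\epsilon_p=0$. For BE we assume the following.

\begin{assumption}[Behavior density, BE only]
\label{as:density}
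The policies $\pi_o$, $p$ and an estimate $\hat p$ are probability densities with respect to a common $\sigma$-finite measure $\dd a$. The estimate is fixed or fitted on independent data. For $\nu_\sS$-almost every $s$ and all $a,o$, both $p$ and $\hat p$ are positive wherever $\pi_o$ is, and the weights $w_o=\pi_o/p$ and $\hat w_o=\pi_o/\hat p$ (with $0/0=0$) satisfy
\[
|\hat w_o-w_o|\le\epsilon_p(1+w_o),\qquad \epsilon_p\le1 .
\]
\end{assumption}

\citet{deng2026} require the stronger inequality $|\hat w_o-w_o|\le\epsilon_p$, as well as a uniform bound $w_o\le C_w$.

Given a transition and an option $o$, simulate the termination and reselection at $s'$ once, and for AC also the next action. Call the result $(x',o')$. For a function $h$ with $|h|\le B$, the target is $y_o=r+\gamma h(x',o')$. One independent uniform seed per transition, drawn once, realizes these simulations for all $o$. Then
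\begin{equation}
\label{eq:target}
|y_o|\le B,\qquad \E[w_o\mid x]=1,\qquad \E[w_oy_o\mid x]=\sT h(x,o).
\end{equation}
Targets that average several simulations, or take their exact expectation, also satisfy Eq.~\eqref{eq:target} and may be used instead.

\subsection{The Cost of Summing over Options}

Each iteration of IO-FQE minimizes the empirical mean of $\sum_o\hat w_o(f(x,o)-y_o)^2$ over $f\in\sF$. Suppose that $K<\infty$ and that $\sF$ is \emph{complete}, meaning $\sT\sF\subseteq\sF$. Theorems~C.10 and~C.8 of \citet{deng2026} bound $\|Q_T-Q^\Pi\|_{2,d^\Pi}$ after $T$ iterations, up to constants, by
\begin{align}
&\gamma^TB+H\sqrt{C_{\rm IO}\,\epsilon_{\rm stat}}+HB/\sqrt M &&\text{(AC)},\label{eq:oldac}\\
&\gamma^TB+H\sqrt{C_{\rm state}\,C_w\,\epsilon_{\rm stat}}+HB\epsilon_p &&\text{(BE)}.\label{eq:oldbe}
\end{align}
Here $M$ is the number of simulated actions per target, $C_{\rm IO}=\sup d^\Pi(s,o,a)/\nu(s,a)$, and $C_{\rm state}=\sup d^\Pi(s,o)/\nu_\sS(s)$. The quantity $\epsilon_{\rm stat}$ controls the squared regression error summed over options. For finite $\sF$, its standard bound is of order $KB^2\log(|\sF|/\delta)/N$. The effective coverage factors are therefore $KC_{\rm IO}$ and $KC_{\rm state}C_w$. Directly from the definitions,
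\begin{equation}
\label{eq:compare}
C_{\rm IO}\le\Cf\le KC_{\rm IO}\le KC_{\rm state}C_w .
\end{equation}
No better analysis of IO-FQE can remove $K$ or $C_w$.

\begin{proposition}[Least squares pays for every option]
\label{prop:ls}
Let $\gamma=1/2$, $R_{\max}=1$ and $2\le K<\infty$. In each case below there is an instance with $\Cf\le2$ and a complete class of four functions on which, with probability at least $1/30$, every iterate $Q_T$ with $T\ge1$ satisfies
\[
\|Q_T-Q^\Pi\|_{2,d^\Pi}\ge\tfrac1{90}\min\{1,\sqrt{\Lambda/N}\}.
\]
\begin{enumerate}
\item[(a)] $\Lambda=K$ and $N\ge4$, for AC with the loss $(f(x,\cdot)-y)^\top A\,(f(x,\cdot)-y)$, where $A$ is any positive definite matrix. The target policy of the instance does not depend on $A$. IO-FQE-AC is the case $A=I$.
\item[(b)] $\Lambda=KC_w$ with $C_w\ge2$ and $N\ge4C_w$, for IO-FQE-BE with $\hat p=p$ and weights bounded by $C_w$.
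\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:ls}. Part~(a) shows that fixed option weights do not help either. Section~\ref{sec:method} lets the weights depend on the two candidates being compared.

\section{Intra-Option Tournament Evaluation}
\label{sec:method}

IO-TE keeps the Bellman iteration of IO-FQE and replaces its regression step. Section~\ref{sec:design} constructs the comparison of two candidates. Section~\ref{sec:general} gives the main bound. Section~\ref{sec:shared} treats classes whose size grows with $K$.

\subsection{Comparing Two Candidates on Primitive Transitions}
\label{sec:design}

For a finite nonnegative measure $c$ on $\sO$, write $|c|=c(\sO)$ and $c(u)=\int u\,\dd c$. Define its noise level at $x$ by
\[
q_x(c)=|c|^2\quad\text{(AC)},\qquad
q_x(c)=\int\frac{\big(\int\pi_o(a\mid s)\,c(\dd o)\big)^2}{\hat p(a\mid s)}\,\dd a\quad\text{(BE)}.
\]
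By Cauchy--Schwarz, $q_x(c)\ge|c|^2$ in both cases. Fix a tolerance $\tau\ge0$. For two candidates $f,g$ bounded by $B$, put
\[
\Delta_x(o)=\big(|f(x,o)-g(x,o)|-\tau\big)_+,\qquad
W^*(x)=\sup_{c\ne0}\frac{c(\Delta_x)^2}{q_x(c)}\le4B^2 .
\]
Choose a measure $c_x$ that attains at least half of this supremum. Restricting it to $\{\Delta_x>0\}$ cannot decrease the ratio, and rescaling does not change the ratio. We may therefore require
\begin{equation}
\label{eq:design}
c_x\{\Delta_x=0\}=0,\qquad W(x):=c_x(\Delta_x)=q_x(c_x)\ge W^*(x)/2,
\end{equation}
with $c_x=0$ if $W^*(x)=0$. We call $c_x$ the \emph{design} of the pair and use the same design for $(f,g)$ and $(g,f)$.

For finite $K$ the supremum can be attained. For AC, the design is a point mass at the option of largest disagreement. For BE, it solves the quadratic program $\max_{c\ge0}\{2c(\Delta_x)-q_x(c)\}$. Measurability for infinite $\sO$ is discussed in Appendix~\ref{app:design}.

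The evidence that one transition gives for $g$ against $f$ is
\begin{equation}
\label{eq:score}
Z(f,g)=\int\hat w_o\,\sgn\big(g(x,o)-f(x,o)\big)\Big(y_o-\frac{f(x,o)+g(x,o)}2\Big)\,c_x(\dd o).
\end{equation}
Given $n$ transitions and an odd integer $b\le n$, form $b$ disjoint blocks of size $\lfloor n/b\rfloor$. Let $\hat Z(f,g)$ be the median of the block averages of $Z(f,g)$. Note that $\hat Z(g,f)=-\hat Z(f,g)$. The \emph{tournament} on a finite set $\sG$ returns a minimizer over $f\in\sG$ of
\[
\mathcal L(f)=\max_{g\in\sG}\hat Z(f,g).
\]

\subsection{IO-TE with a General Function Class}
\label{sec:general}

Let $\sF$ be a finite class of functions bounded by $B$, with completeness error
\[
\zeta=\max_{h\in\sF}\min_{g\in\sF}\|g-\sT h\|_\infty .
\]
An infinite complete class is handled by taking $\sF$ to be a sup-norm net of it; $\zeta$ is then at most the radius of the net. IO-TE starts from any $Q_0\in\sF$. It obtains $Q_k$ from the tournament on $\sF$, using all $N$ transitions and the targets of $h=Q_{k-1}$. When $\rho_0$ is known, it estimates the return by $\hat J=\frac1T\sum_{k=0}^{T-1}\E\,Q_k(x_0,o_0)$, where the expectation is over the initial pair only.

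\begin{theorem}[Error bound for IO-TE]
\label{thm:main}
Consider AC, or BE under Assumption~\ref{as:density}, with an arbitrary option set. Let $\delta\in(0,1/2]$, let $b$ be the least odd integer with $b\ge8\log(|\sF|^2/\delta)$, and suppose $N\ge b$ and $\tau\ge2\zeta+8B\epsilon_p$. With probability at least $1-\delta$, for all $T\ge1$,
\begin{align}
\|Q_T-Q^\Pi\|_{2,d^\Pi}&\le2\gamma^TB+352\,HB\sqrt{\frac{\Cf\,b}{N}}+3H\tau,\label{eq:main}\\
|\hat J-J(\Pi)|&\le\frac{2HB}T+176\,HB\sqrt{\frac{C_2\,b}{N}}+\frac32H\tau.\label{eq:mainJ}
\end{align}
\end{theorem}

The proof is in Appendices~\ref{app:design}--\ref{app:prop}. For a complete class, take $\tau=8B\epsilon_p$, which is zero for AC. Compared with Eqs.~\eqref{eq:oldac} and~\eqref{eq:oldbe}, the factors $KC_{\rm IO}$ and $KC_{\rm state}C_w$ are both replaced by $\Cf$. By Eq.~\eqref{eq:compare} this is never worse. The horizon factor and the order of the density term are unchanged. The Monte Carlo term disappears for a simpler reason: the simulated action is treated as part of the regression noise. On the instances of Proposition~\ref{prop:ls}, IO-TE reaches error $O(N^{-1/2})$, so the savings of $K$ and $KC_w$ in sample size are attained.

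\begin{remark}[Other selection rules]
\label{rem:rules}
Say that $f$ \emph{survives} if $\mathcal L(f)\le320B^2b/N$. Lemma~\ref{lem:tournament} shows that the best approximation of $\sT Q_{k-1}$ survives, and that Theorem~\ref{thm:main} holds for any choice of survivors. This has two uses.

First, one can minimize the IO-FQE loss over the survivors. If $\zeta=0$, the result has empirical loss at most that of $\sT Q_{k-1}$. It thus keeps every least-squares guarantee derived from that inequality, in addition to Eq.~\eqref{eq:main}.

Second, $\tau^*=2\zeta+8B\epsilon_p$ need not be known. Use the tolerances $\tau_j=2^{1-j}B$ for $0\le j\le\lceil\log_2N\rceil$, and divide $\delta$ by their number. Select a function that survives at $\tau_0,\dots,\tau_j$ for the largest possible $j$; every function survives at $\tau_0$. If $\tau^*\le2B$, the best approximation survives at all $\tau_j\ge\tau^*$, and hence so does the selected function. The theorem then holds with $\tau=\max\{2\tau^*,2B/N\}$. If $\tau^*>2B$, the same bounds are trivial.
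\end{remark}

\subsection{A Shared Layer with One Head per Option}
\label{sec:shared}

If each option has its own parameters, then $\log|\sF|$ itself grows linearly in $K$. We now remove this dependence for a common architecture in the AC representation. Let $\Phi$ be a finite set of bounded maps $\phi:\sS\times\sA\to\mathbb R^D$, and define
\[
G_\phi=\big\{\langle\phi,v\rangle:\ v\in\mathbb R^D,\ \|\langle\phi,v\rangle\|_\infty\le B\big\},\qquad
\sF_\Phi=\bigcup_{\phi\in\Phi}\big\{f:\ f(\cdot,o)\in G_\phi\text{ for all }o\big\}.
\]
Apart from measurability, the heads of different options are unrelated.

\begin{theorem}[Error bound with a shared layer]
\label{thm:shared}
Suppose that $\sF_\Phi$ is complete, $T\ge1$, $N\ge2T$ and $\delta\in(0,1/2]$. There is an estimator $Q_T$ such that, with probability at least $1-\delta$,
\[
\|Q_T-Q^\Pi\|_{2,d^\Pi}\le2\gamma^TB+c_0HB\sqrt{\frac{\Cf\,T\min\{\Gamma_1,\Gamma_2\}}N},
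\]
where $c_0$ is an absolute constant and
\[
\Gamma_1=\log|\Phi|+D\Big(D\log N+\log\frac K\delta\Big),\qquad
\Gamma_2=(D+H)\Big(D\log N+\log\frac{|\Phi|}\delta\Big).
\]
\end{theorem}

Each iteration uses two fresh batches. The first fits every head under every $\phi$, and the second selects $\phi$. For $\Gamma_1$, the selection is a tournament. For $\Gamma_2$, it draws options from $\mu$ at logged states and keeps a layer that fits all of them. This suffices because an option can be active only after it has been started, and the states at which options start are covered by the data. Appendix~\ref{app:shared} gives the estimator and the proof.

\section{Minimax Lower Bounds}
\label{sec:lower}

The lower bounds answer two questions.
\begin{enumerate}
\item Can any estimator improve on the factor $\Cf\log|\sF|$ in Theorem~\ref{thm:main}?
\item In Theorem~\ref{thm:shared}, removing $\log K$ multiplies $\log|\Phi|$ by $D$. Is this necessary?
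\end{enumerate}
Throughout, $\gamma=1/2$ and $R_{\max}=1$. The behavior policy is uniform on two actions. The estimator may be randomized and may output any function. It knows $\Pi$, $\rho_0$, the class and the behavior policy.

\begin{theorem}[Finite classes]
\label{thm:lowerfinite}
Let $1\le k\le K<\infty$, $m\ge16$, $C\ge2$ and $N\ge1$. For either representation there are a policy with $K$ options, a class of size $|\sF|=m^k$, and a family of instances on which $\sF$ is complete and $\Cf\le C$, with the following property. Every estimator $\hat Q$ satisfies, on some instance and with probability at least $1/3$,
\[
\|\hat Q-Q^\Pi\|_{2,d^\Pi}\ge\frac1{16}\min\Big\{1,\sqrt{\frac{C\log|\sF|}N}\Big\}.
\]
For $k=K$, the class is a product of $K$ single-option classes of size $m$. For $k=1$ and AC, the instances also have a common complete class $\sF_\Phi$ with $|\Phi|=m$ and any given $D\ge2$.
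\end{theorem}

\begin{theorem}[Shared layer, large library]
\label{thm:lowershared}
Let $D\ge2$, $m\ge16$, $C\ge2$, $N\ge1$ and $K=9\cdot2^{N+3(D-1)}$. There are a policy with $K$ options, a set $\Phi$ of $m$ layers of width $D$, and a family of instances on which $\sF_\Phi$ is complete and $\Cf\le C$, with the following property. Every estimator $\hat Q$ satisfies, on some instance and with probability at least $1/4$,
\[
\|\hat Q-Q^\Pi\|_{2,d^\Pi}\ge\frac1{48}\min\Big\{1,\sqrt{\frac{CD\log|\Phi|}{N\log(2eN)}}\Big\}.
\]
\end{theorem}

The proofs are in Appendices~\ref{app:lowerfinite} and~\ref{app:lowershared}.

\paragraph{Summary of the rates.}
Consider the minimax squared error at $\gamma=1/2$ and constant confidence, in the range where it is below a constant. For finite complete classes it is of order $\Cf\log|\sF|/N$, whatever the number of options. If each option has its own unrelated class of $m$ functions, this equals $\Cf K\log m/N$, so some sharing between options is needed to avoid $K$. For a shared layer, take $T=\lceil\log_2N\rceil$ in Theorem~\ref{thm:shared}. Up to powers of $\log N$, the minimax squared error is
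\begin{align*}
&\Cf\log|\Phi|/N &&\text{if }\log|\Phi|\ge D(D+\log K),\\
&\Cf D\log|\Phi|/N &&\text{in the worst case over $K$, if }\log|\Phi|\ge D .
\end{align*}

\section{Related Work}

Our results draw on work in hierarchical evaluation, flat offline reinforcement learning, and estimation by pairwise tests.

Updating all options from one transition is due to \citet{sutton1998}. \citet{guo2017} evaluate hierarchical policies by importance sampling on option-annotated trajectories. The problem studied here and its two representations are those of \citet{deng2026}. Our error propagation step is also theirs, and follows the classical analysis of fitted iteration \citep{munos2008}.

For flat MDPs, bounds under completeness and concentrability appear in \citet{le2019}, \citet{chen2019} and \citet{xie2020}. \citet{xi2026} determine the optimal horizon dependence for policy learning. Applying such results to the augmented MDP requires coverage of augmented states, and uniformly sampled options give the coefficient $KC_{\rm IO}$. Occupancy-weighted regression \citep{laan2026a} reweights the data toward the target, but needs an estimate of the occupancy ratio. A model-based estimator avoids $K$ through the simulation lemma, but needs a correct class of transition models. IO-TE needs neither. Tournaments have also been used to select among flat value functions \citep{xie2021,laan2026b}.

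Estimation by pairwise tests goes back to Le Cam and Birg\'e; see \citet{birge2006}. Median-of-means tournaments are due to \citet{lugosi2020}. The min-max selection with a tolerance $\tau$, which keeps uniform errors from being amplified by the coverage coefficient, is adapted from \citet{amortila2024}. So is the adaptation to an unknown tolerance. The new ingredients in Theorem~\ref{thm:main} are the design in Eq.~\eqref{eq:design} and its comparison with flat coverage in Lemma~\ref{lem:design}. Choosing one feature map that fits many Bellman backups is the principle of \citet{modi2024}; the bound $\Gamma_2$ applies it to a random sample of options. Theorem~\ref{thm:lowerfinite} is a standard application of Fano's inequality, included to certify optimality.

\section{Conclusion}

Under Bellman completeness, a hierarchical policy can be evaluated at a cost set by primitive coverage and the size of the value class. The further factor $K$ paid by IO-FQE comes from its loss. With a shared layer, even the parameters of the individual heads need not be paid for one option at a time.

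These results are statistical. The tournament enumerates pairs of candidates, and we do not give an efficient implementation. We assume independent transitions and, for BE, a density estimate independent of them. The lower bounds are for a fixed discount, so we make no claim about the optimal power of $H$. Theorem~\ref{thm:shared} covers AC only and loses a factor $T$ in sample size to data splitting.

Two questions remain. The first is whether Theorem~\ref{thm:main} can be attained with a weighted regression oracle. The second is how the rate for a shared layer changes between moderate $K$ and the exponentially large $K$ of Theorem~\ref{thm:lowershared}.

\appendix

\section{Theoretical Analysis: Upper Bounds}

We first relate the designs to flat coverage. We then analyze one tournament and propagate its error through the iterations. The last subsection treats the shared layer.

\subsection{Designs and Flat Coverage}
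\label{app:design}

We use the following selection theorem \citep[Propositions~7.47 and~7.50]{bertsekas1978}. For a bounded Borel function on a product of standard Borel spaces, the supremum over the second argument is universally measurable, and for every $\varepsilon>0$ there is a universally measurable $\varepsilon$-maximizer. Apply it to $c(\Delta_x)^2/q_x(c)$, with $c$ ranging over probability measures on $\sO$. Using $\varepsilon=2^{-j-1}$ on the set $\{2^{-j}<W^*\le2^{-j+1}\}$, for each integer $j$, gives a universally measurable design.

\begin{lemma}[Noise and coverage]
\label{lem:design}
Fix a pair of candidates and write $\Delta(x,o)=\Delta_x(o)$ and $\overline W=\E_\nu W(x)$.
\begin{enumerate}
\item[(i)] For almost every $x$ and every $c$, \ $\E\big[(\int\hat w_o\,c(\dd o))^2\mid x\big]\le5q_x(c)$.
\item[(ii)] $\|\Delta\|_{2,d^\Pi}^2\le6\Cf\overline W$ \ and \ $\|\Delta\|_{1,d^\Pi}^2\le6C_2\overline W$, whenever the coefficient is finite.
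\end{enumerate}
\end{lemma}

\begin{proof}
Put $z_c=\int w_o\,c(\dd o)$ and $\hat z_c=\int\hat w_o\,c(\dd o)$. In both representations,
\[
\E[z_c\mid x]=|c|,\qquad \E[z_c\hat z_c\mid x]=q_x(c),\qquad \hat z_c\le|c|+2z_c .
\]
The last inequality follows from $\hat w_o\le1+2w_o$. It gives $\E[\hat z_c\mid x]\le3|c|$.

(i) We have $\E[\hat z_c^2\mid x]\le|c|\,\E[\hat z_c\mid x]+2q_x(c)\le3|c|^2+2q_x(c)\le5q_x(c)$.

(ii) The same relations and Jensen's inequality give
\begin{equation}
\label{eq:qz}
q_x(c)\le|c|^2+2\E[z_c^2\mid x]\le3\E[z_c^2\mid x].
\end{equation}
Disintegrate $d^\Pi(\dd x,\dd o)=\nu(\dd x)\kappa_x(\dd o)$, where $\kappa_x$ is a finite measure. Then $z_{\kappa_x}=\omega(s,a)$ almost surely under $\nu$. For AC this says that $|\kappa_x|=\omega$. For BE it holds because the $(s,a)$-marginal of $d^\Pi$ is $\nu_\sS(\dd s)\int\pi_o(a\mid s)\kappa_s(\dd o)\,\dd a$.

Take $c(\dd o)=\Delta_x(o)\kappa_x(\dd o)$, and let $v=c(\Delta_x)=\kappa_x(\Delta_x^2)$. By Cauchy--Schwarz,
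\[
z_c^2\le z_{\kappa_x}\int w_o\Delta_x(o)^2\kappa_x(\dd o)\le\Cf\int w_o\Delta_x(o)^2\kappa_x(\dd o).
\]
Since $\E[w_o\mid x]=1$, Eq.~\eqref{eq:qz} gives $q_x(c)\le3\Cf v$. The definition of $W^*$ now yields $v^2\le W^*(x)q_x(c)\le6\Cf vW(x)$. Thus $v\le6\Cf W(x)$, and integrating over $\nu$ proves the first inequality.

For the second, take $c=\kappa_x$. Then $\kappa_x(\Delta_x)\le\sqrt{2W(x)q_x(\kappa_x)}$, and $\E_\nu q_x(\kappa_x)\le3C_2$ by Eq.~\eqref{eq:qz}. Integrate over $\nu$ and apply Cauchy--Schwarz.
\end{proof}

\subsection{Accuracy of One Tournament}

\begin{lemma}[One tournament]
\label{lem:tournament}
Fix a function $h$ and a finite set $\sG$ of functions, all bounded by $B$. Run the tournament on $n\ge b$ independent transitions with the targets of $h$. Suppose that some $g\in\sG$ satisfies $|g-\sT h|(x,o)\le\zeta+\psi(x)$ for almost every $x$ and all $o$, where $\psi\ge0$. Suppose also that $\tau\ge2\zeta+8B\epsilon_p$. Put $\alpha=\|\psi\|_{2,\nu}^2+320B^2b/n$.

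With probability at least $1-|\sG|e^{-b/8}$, we have $\mathcal L(g)\le\alpha$, and every $f\in\sG$ with $\mathcal L(f)\le\alpha$ satisfies
\begin{equation}
\label{eq:onestep}
\|f-\sT h\|_{2,d^\Pi}\le\tfrac32\tau+\sqrt{\Cf}\,\Big(11\|\psi\|_{2,\nu}+176B\sqrt{b/n}\Big).
\end{equation}
In particular, this holds for the output of the tournament. On the same event, the bound holds in $L_1(d^\Pi)$ with $C_2$ in place of $\Cf$.
\end{lemma}

\begin{proof}
Fix $f\in\sG$, and let $\Delta,c_x,W,Z$ refer to the pair $(f,g)$. Put $\bar f=(f+g)/2$, so that $|y_o-\bar f|\le2B$.

\textbf{Step 1: Mean and variance of the evidence.}
Since $\E[|\hat w_o-w_o|\mid x]\le2\epsilon_p$, Eq.~\eqref{eq:target} shows that $\E[\hat w_o(y_o-\bar f)\mid x]$ is within $4B\epsilon_p$ of $\sT h-\bar f$. It is therefore within $4B\epsilon_p+\zeta+\psi\le\tau/2+\psi$ of $g-\bar f=(g-f)/2$. For $c_x$-almost every $o$ we have $|g-f|=\Delta_x+\tau$. Using Eq.~\eqref{eq:design} and $|c_x|^2\le q_x(c_x)=W$, we obtain
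\[
\E[Z\mid x]\ge\int\Big(\frac{\Delta_x}2-\psi\Big)\dd c_x\ge\frac W2-\psi\sqrt W\ge\frac W4-\psi^2 .
\]
Lemma~\ref{lem:design}(i) gives $\E Z^2\le4B^2\cdot5\overline W=20B^2\overline W$.

\textbf{Step 2: Concentration.}
Each block has at least $n/(2b)$ transitions. By Chebyshev's inequality, its average falls below $\E Z-\sqrt{160B^2\overline Wb/n}$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-b/8}$. Also $\sqrt{160B^2\overline Wb/n}\le\overline W/8+320B^2b/n$. A union bound shows that, with the stated probability,
\begin{equation}
\label{eq:margin}
\hat Z(f,g)\ge\overline W/8-\alpha\qquad\text{for all }f\in\sG,
\end{equation}
where $\overline W$ is that of the pair $(f,g)$.

\textbf{Step 3: Selection and change of measure.}
By Eq.~\eqref{eq:margin} and antisymmetry, $\hat Z(g,f)\le\alpha$ for all $f$. Hence $\mathcal L(g)\le\alpha$. If $\mathcal L(f)\le\alpha$, then $\hat Z(f,g)\le\alpha$, and Eq.~\eqref{eq:margin} gives $\overline W\le16\alpha$. Lemma~\ref{lem:design}(ii) then gives $\|\Delta\|_{2,d^\Pi}\le\sqrt{96\Cf\alpha}$. Finally,
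\[
|f-\sT h|\le\Delta+\tau+\zeta+\psi,\qquad \zeta\le\tau/2,\qquad\|\psi\|_{2,d^\Pi}\le\sqrt{\Cf}\,\|\psi\|_{2,\nu}.
\]
Eq.~\eqref{eq:onestep} follows because $1+\sqrt{96}\le11$ and $\sqrt{96\cdot320}\le176$. The $L_1$ bound follows in the same way, using $\|\psi\|_{1,d^\Pi}=\E_\nu[\omega\psi]\le\sqrt{C_2}\,\|\psi\|_{2,\nu}$.
\end{proof}

\subsection{Error Propagation}
\label{app:prop}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Step 1: All iterations at once.}
Apply Lemma~\ref{lem:tournament} with $\sG=\sF$, $n=N$ and $\psi=0$ to each $h\in\sF$. All conclusions hold together with probability at least $1-|\sF|^2e^{-b/8}\ge1-\delta$. They then apply to the data-dependent choice $h=Q_{k-1}$. So $e_k=Q_k-\sT Q_{k-1}$ satisfies, for every $k$,
\[
\|e_k\|_{2,d^\Pi}\le\tfrac32\tau+176B\sqrt{\Cf b/N},\qquad
\|e_k\|_{1,d^\Pi}\le\tfrac32\tau+176B\sqrt{C_2b/N}.
\]

\textbf{Step 2: The value function.}
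Let $d_0$ be the law of $(x_0,o_0)$. Then $d^\Pi=(1-\gamma)d_0+\gamma d^\Pi P^\Pi$, so $\gamma d^\Pi P^\Pi\le d^\Pi$. By Jensen's inequality, $\|\gamma P^\Pi u\|_{2,d^\Pi}\le\sqrt\gamma\,\|u\|_{2,d^\Pi}$ for every bounded $u$. We have
\[
Q_T-Q^\Pi=(\gamma P^\Pi)^T(Q_0-Q^\Pi)+\sum_{k=1}^T(\gamma P^\Pi)^{T-k}e_k .
\]
Bound the first term in sup norm and use $1/(1-\sqrt\gamma)\le2H$ for the sum. This gives
\begin{equation}
\label{eq:propagation}
\|Q_T-Q^\Pi\|_{2,d^\Pi}\le2\gamma^TB+2H\max_{k\le T}\|e_k\|_{2,d^\Pi},
\end{equation}
which proves Eq.~\eqref{eq:main}.

\textbf{Step 3: The return.}
Let $\bar Q=\frac1T\sum_{k=0}^{T-1}Q_k$. The identity for $d^\Pi$ and $J(\Pi)=H\E_{d^\Pi}\bar R$ give $\hat J-J(\Pi)=H\,\E_{d^\Pi}[\bar Q-\sT\bar Q]$. Since $\sT$ is affine,
\[
\bar Q-\sT\bar Q=\frac{Q_0-Q_T}T+\frac1T\sum_{k=1}^Te_k .
\]
Eq.~\eqref{eq:mainJ} follows from Step~1.
\end{proof}

\subsection{The Shared Layer}
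\label{app:shared}

We use a standard fact about leverage. If $V$ is a finite-dimensional space of bounded functions of $x$, there is a function $\ell\ge0$ such that, outside a single $\nu$-null set,
\begin{equation}
\label{eq:leverage}
u(x)^2\le\ell(x)\|u\|_{2,\nu}^2\quad\text{for all }u\in V,\qquad\text{and}\qquad\E_\nu\ell\le\dim V .
\end{equation}
To see this, choose a basis of $V$ made of $\nu$-orthonormal functions and functions that vanish $\nu$-almost everywhere. Let $\ell$ be the sum of squares of the former, and apply Cauchy--Schwarz.

\begin{proof}[Proof of Theorem~\ref{thm:shared}]
Split the data into $2T$ batches of size $n=\lfloor N/(2T)\rfloor\ge N/(4T)$, and set $Q_0=0$. Consider iteration $k$ and condition on the earlier batches. By completeness, there is a $\phi^*\in\Phi$ such that $g^*=\sT Q_{k-1}$ has all its heads $g_o^*=g^*(\cdot,o)$ in $G_{\phi^*}$. For each $j\in\{1,2\}$ we construct $Q_k\in\sF_\Phi$ from two fresh batches so that, with probability at least $1-\delta/T$,
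\begin{equation}
\label{eq:sharedgoal}
\|Q_k-g^*\|_{2,d^\Pi}^2=O(\Cf B^2\Gamma_j/n).
\end{equation}
The estimator uses the construction with the smaller $\Gamma_j$. A union bound over $k$ and Eq.~\eqref{eq:propagation} then prove the theorem.

\textbf{Step 1: Fitting the heads.}
The set $G_\phi$ is a ball of radius $B$ in a normed space of dimension at most $D$. It therefore has a sup-norm $(B/n)$-net $G'_\phi\subseteq G_\phi$ of size at most $(3n)^D$. On the first batch, let $L_o(g)$ be the average of $(g(x)-y_o)^2$. Let $\hat g_{\phi,o}$ minimize $L_o$ over $G'_\phi$, with ties broken in a fixed order. Write $\hat g_\phi\in\sF_\Phi$ for the function with these heads.

Fix $o$ and a function $g$ bounded by $B$, and put $v=\|g-g_o^*\|_{2,\nu}^2$. The variable $(g-y_o)^2-(g_o^*-y_o)^2$ has mean $v$, second moment at most $16B^2v$, and absolute value at most $4B^2$. By Bernstein's inequality, with probability at least $1-2e^{-t}$ its average is within $\sqrt{32B^2vt/n}+16B^2t/(3n)$ of $v$. With $\eta=22B^2t/n$, this implies
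\begin{equation}
\label{eq:bernstein}
v/2-\eta\le L_o(g)-L_o(g_o^*)\le3v/2+\eta .
\end{equation}
Suppose that $t\ge1$ and that Eq.~\eqref{eq:bernstein} holds for all $g\in G'_{\phi^*}$. Comparison with the net point nearest to $g_o^*$ gives
\begin{equation}
\label{eq:truehead}
L_o(\hat g_{\phi^*,o})-L_o(g_o^*)\le2\eta,\qquad\text{and hence}\qquad\|\hat g_{\phi^*,o}-g_o^*\|_{2,\nu}^2\le6\eta .
\end{equation}

\textbf{Step 2: The bound $\Gamma_1$.}
Take $t=\log(4TK(3n)^D/\delta)$. With probability at least $1-\delta/(2T)$, Eq.~\eqref{eq:truehead} holds for all $o$. Apply Eq.~\eqref{eq:leverage} to the span of the coordinates of $\phi^*$. This gives $|\hat g_{\phi^*}-g^*|(x,o)\le\psi(x)$ for almost every $x$ and all $o$, where $\psi=\sqrt{6\eta\ell}$ and $\|\psi\|_{2,\nu}^2\le6D\eta$.

Let $Q_k$ be the output of the tournament on $\{\hat g_\phi:\phi\in\Phi\}$, run on the second batch with $\tau=0$ and the least odd $b\ge8\log(2T|\Phi|/\delta)$. By Lemma~\ref{lem:tournament} with $\zeta=0$, its squared error is $O(\Cf B^2(Dt+b)/n)$, except with probability $\delta/(2T)$. If $n<b$, take $Q_k=0$, which satisfies the same bound. Since $2Tn\le N$, we have $Dt+b=O(\Gamma_1)$. This proves Eq.~\eqref{eq:sharedgoal} for $j=1$.

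\textbf{Step 3: Sampling the options that matter.}
Define $\lambda(\dd o)=\int\mu(\dd o\mid s)\,\nu_\sS(\dd s)$, and let $E\subseteq\sO$ be measurable. If $o_i\in E$, then an option in $E$ was drawn at some time $u\le i$. The probability of such a draw at time $u$ is at most $\E\,\mu(E\mid s_u)$. Therefore
\begin{equation}
\label{eq:optionmarginal}
d^\Pi(o\in E)\le(1-\gamma)\sum_{i\ge0}\gamma^i\sum_{u\le i}\E\,\mu(E\mid s_u)
=H\,\E_{d^\Pi}\,\mu(E\mid s)\le H\Cf\,\lambda(E).
\end{equation}
Drawing one option from $\mu(\cdot\mid s)$ at each state $s$ of the second batch gives $n$ independent samples from $\lambda$.

\textbf{Step 4: The bound $\Gamma_2$.}
Take $t=\log(16Tn|\Phi|(3n)^D/\delta)$. Say that $\phi$ \emph{fits} $o$ if
\[
L_o(\hat g_{\phi,o})\le\min_{\phi'\in\Phi}L_o(\hat g_{\phi',o})+3\eta .
\]
Choose a layer $\hat\phi$ that fits all $n$ sampled options, or any layer if there is none. Set $Q_k=\hat g_{\hat\phi}$.

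Call $o$ \emph{good} if Eq.~\eqref{eq:bernstein} holds for all $g\in\bigcup_\phi G'_\phi$. For good $o$, Eqs.~\eqref{eq:bernstein} and~\eqref{eq:truehead} give
\[
L_o(g_o^*)-\eta\le\min_{\phi'}L_o(\hat g_{\phi',o})\le L_o(\hat g_{\phi^*,o})\le L_o(g_o^*)+2\eta .
\]
So $\phi^*$ fits every good option. Moreover, if $\phi$ fits a good option $o$, then $L_o(\hat g_{\phi,o})-L_o(g_o^*)\le5\eta$, and hence $\|\hat g_{\phi,o}-g_o^*\|_{2,\nu}^2\le12\eta$.

Each fixed option fails to be good with probability at most $\delta/(8Tn)$. The following three statements therefore hold together with probability at least $1-\delta/T$.
\begin{itemize}
\item All sampled options are good. By a union bound, this fails with probability at most $\delta/(8T)$.
\item The options that are not good have $\lambda$-measure at most $1/n$. By Markov's inequality, this fails with probability at most $\delta/(8T)$.
\item For every $\phi$ that fits all sampled options, the options it does not fit have $\lambda$-measure at most $\log(2T|\Phi|/\delta)/n$. Given the first batch, a layer violating this bound fits all samples with probability at most $\delta/(2T|\Phi|)$. So this fails with probability at most $\delta/(2T)$.
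\end{itemize}
By the first statement, $\hat\phi$ does fit all sampled options. Let $E$ be the set of options that are not good or are not fitted by $\hat\phi$. By the other two statements, $\lambda(E)\le2t/n$.

For $o\notin E$, the error $\hat g_{\hat\phi,o}-g_o^*$ lies in the span of the coordinates of $\hat\phi$ and $\phi^*$. This space has dimension at most $2D$ and does not depend on $o$. By Eq.~\eqref{eq:leverage}, the squared error at $x$ is at most $12\eta\,\ell(x)$, and $\E_{d^\Pi}\ell\le2D\Cf$. For $o\in E$, we use the bound $4B^2$ and Eq.~\eqref{eq:optionmarginal}. In total,
\[
\|Q_k-g^*\|_{2,d^\Pi}^2\le24D\Cf\,\eta+8B^2H\Cf\,t/n=O\big(\Cf B^2(D+H)t/n\big).
\]
Since $(D+H)t=O(\Gamma_2)$, this proves Eq.~\eqref{eq:sharedgoal} for $j=2$.
\end{proof}

\section{Theoretical Analysis: Lower Bounds}

All constructions have $\gamma=1/2$, $\sA=\{\pm1\}$ and finitely many states. They share two components.

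\paragraph{Payoff states.}
There is an absorbing state $\bot$, and a \emph{payoff state} for each $\xi\in\{\pm1\}^{\sO}$. At $\xi$, option $o$ does not terminate and plays $\xi_o$. The reward there equals the action, and the next state is $\bot$. All other rewards are zero. Under the true value function, a transition into $\xi$ thus has target $y_o=\xi_o/2$. At all other states, unless we say otherwise, every option plays $-1$ and the dynamics ignore the action.

\paragraph{Data.}
For $C\ge2$, the law $\nu_C$ draws the state from the state marginal of $d^\Pi$ with probability $2/C$, and takes $\bot$ otherwise. It then draws a uniform action. This gives $\Cf\le C$.

\subsection{Least Squares}
\label{app:ls}

\begin{proof}[Proof of Proposition~\ref{prop:ls}]
\textbf{Step 1: The instance.}
Let $\sO=[K]$, with no terminations. Add selector states $1,\dots,K$, where $\mu$ picks option $j$ at selector $j$. Every selector leads to one further state $s_*$, and $\rho_0$ is a point mass at one selector. The state $s_*$ has occupancy $1/4$. Its transitions will be symmetric, so that $Q^\Pi=0$ at $s_*$.

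Given $v\in[-1,1]^K$, let $\sF$ consist of the four functions whose vector of option values is $0$ or $v$ at $s_*$, is $0$ at all selectors or $v/2$ at all selectors, and agrees with $Q^\Pi$ elsewhere. The backup of $f\in\sF$ is $0$ at $s_*$ and $f(s_*,\cdot)/2$ at the selectors. Hence $\sF$ is complete. The loss separates over the two binary choices, and the targets at $s_*$ are the same for all $h\in\sF$. So if $v$ has smaller loss than $0$ on the transitions from $s_*$, every iterate takes the value $v$ there.

We use the following bound. Let $S$ be a sum of independent symmetric variables with values in $\{0,\pm1\}$, and suppose $V=\E S^2\ge1$. Then $\E S^4\le V+3V^2\le4V^2$. The Paley--Zygmund inequality and symmetry give
\begin{equation}
\label{eq:pz}
\Pr(S>\sqrt V/2)\ge9/128>1/15 .
\end{equation}

\textbf{Step 2: Part (a).}
Let $j$ minimize $A_{jj}$, start at selector $j$, and use $\nu=\nu_2$. A uniform sign vector $z$ has $\E\,z^\top Az=\operatorname{tr}A$. So some sign vector has $z^\top Az\ge KA_{jj}$, and we may take $z_j=1$. Rescale $A$ so that $\|z\|_A=1$. The $j$th unit vector then has $\|e_j\|_A\le K^{-1/2}$. From $s_*$, move to the payoff state $z$ or $-z$ with equal probability. Put
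\[
\eta=\frac1{18\sqrt N},\qquad\epsilon=\frac1{36}\min\{1,\sqrt{K/N}\},\qquad v=\epsilon e_j+\eta z .
\]
Then $\|\epsilon e_j\|_A\le\eta/2$. Hence $\|v\|_A\le3\eta/2$ and $v^\top Az\ge\eta/2$.

Let $S$ be the number of observed transitions from $s_*$ to $z$ minus the number to $-z$, so $V=N/4$. The loss of $v$ minus the loss of $0$ is at most $N\|v\|_A^2-S\,v^\top Az$. This is negative when $S>9N\eta/2=\sqrt V/2$, which has probability at least $1/15$ by Eq.~\eqref{eq:pz}. On that event the error is at least $v_j/2\ge\epsilon/2$.

\textbf{Step 3: Part (b).}
Start at selector $1$. At $s_*$, option $1$ plays $-1$, which leads to $\bot$. All other options play $+1$, which leads to the payoff state $\mathbf 1$ or $-\mathbf 1$ with equal probability. Use $\nu_2$, except that $p(+1\mid s_*)=1/C_w$. Then $\Cf\le2$, all weights are at most $C_w$, and $w_1\le2$. Put
\[
V=\frac N{4C_w},\qquad\eta=\frac1{120\sqrt V},\qquad\epsilon=\min\Big\{1,\sqrt{\frac{C_w(K-1)}{960N}}\Big\},\qquad v=(\epsilon,\eta,\dots,\eta).
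\]
Let $n_+$ be the number of transitions from $(s_*,+1)$, and let $S$ be the sum of their signs. Then $\E n_+=\E S^2=V\ge1$. By Eq.~\eqref{eq:pz} and Markov's inequality, with probability at least $1/30$ we have both $S>\sqrt V/2$ and $n_+\le30V$. On this event, the loss of $v$ minus the loss of $0$ is at most
\[
2N\epsilon^2+C_w(K-1)(n_+\eta^2-\eta S)<2N\epsilon^2-C_w(K-1)/480\le0 .
\]
The error is then at least $\epsilon/2\ge\frac1{90}\min\{1,\sqrt{KC_w/N}\}$.
\end{proof}

\subsection{Finite Classes}
\label{app:lowerfinite}

Both remaining proofs use three facts.
\begin{enumerate}
\item[(F1)] A sign with mean $\varrho$ has Kullback--Leibler divergence at most $\varrho^2$ from a fair sign.
\item[(F2)] Let $\theta$ be uniform on $[m]$, with $m\ge16$. If an observation has mutual information at most $\frac14\log m$ with $\theta$, then every decoder errs with probability at least $1/2$. This is Fano's inequality. The mutual information is at most the average divergence from any reference law that does not depend on $\theta$.
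\item[(F3)] For $\chi$ uniform on $\{\pm1\}^m$, the $m$ functions $\chi\mapsto\epsilon\chi_i/2$ have pairwise squared $L_2$ distance $\epsilon^2/2$. So if the nearest of them to an estimate is not the true one, the squared error of the estimate is at least $\epsilon^2/8$.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:lowerfinite}]
\textbf{Step 1: The instances.}
Let $\sO=[K]$, with no terminations, and put $\epsilon=\frac12\min\{1,\sqrt{Ck\log m/N}\}$. The initial state is a uniform \emph{context} $(j,\chi)\in[k]\times\{\pm1\}^m$, at which $\mu$ picks option $j$. Instances are indexed by $\theta\in[m]^k$. From $(j,\chi)$, the process moves to a payoff state with independent coordinates. Coordinate $j$ has mean $\epsilon\chi_{\theta_j}$ and the others are fair. The marginal law of the payoff state is uniform, so $\nu=\nu_C$ does not depend on $\theta$.

Let $Q_\theta$ be the value function of instance $\theta$. At context $(j,\chi)$ it equals $\epsilon\chi_{\theta_j}/2$ for option $j$ and zero for the other options. At the remaining states it does not depend on $\theta$. Put $\sF=\{Q_\theta\}$. No transition enters a context, so in instance $\theta$ the backup of every member of $\sF$ is $Q_\theta$. Thus $\sF$ is complete.

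If $k=K$, the head of option $o$ depends only on $\theta_o$, so $\sF$ is a product class. If $k=1$, let $\phi_\theta$ equal $(\chi_\theta,0)$ at contexts, $(0,a)$ at payoff states, and $0$ at $\bot$, padded with zeros to width $D$. In instance $\theta$, each head of the backup of any $f\in\sF_\Phi$ is a multiple of $\chi_\theta$ at contexts, $a$ at payoff states, and $0$ at $\bot$. So $\sF_\Phi$ is complete.

\textbf{Step 2: Information.}
Draw $\theta$ uniformly. A transition starts at a context with first coordinate $j$ with probability $1/(Ck)$, and only these transitions depend on $\theta_j$. By (F1), the information about $\theta_j$, given the other coordinates of $\theta$, is at most $N\epsilon^2/(Ck)\le\frac14\log m$.

Decode $\theta_j$ by the nearest function in (F3), using the values of $\hat Q$ at the contexts $(j,\cdot)$ for option $j$ (and action $-1$ for AC). By (F2), the fraction of wrongly decoded coordinates has mean at least $1/2$. It is therefore at least $1/4$ with probability at least $1/3$. Contexts have occupancy $1/2$, so on this event the squared error is at least $\frac12\cdot\frac14\cdot\frac{\epsilon^2}8=(\epsilon/8)^2$. The probability bound holds on average over $\theta$, and hence for some $\theta$.
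\end{proof}

\subsection{A Shared Layer with a Large Library}
\label{app:lowershared}

In the next construction, each relevant option has a signal of size $\epsilon$ where it is active, but only about $\epsilon/\sqrt D$ at a typical logged state. The noise is coupled so that several options together reveal no more than the most informative one. The relevant options that are not named in the data are hidden among decoys.

\begin{proof}[Proof of Theorem~\ref{thm:lowershared}]
\textbf{Step 1: The instances.}
Put $D_0=D-1$, $\mathcal U=\{\pm1\}^{D_0}$, $L=|\mathcal U|$, $k=9L^22^N$ and $\sO=\mathcal U\times[k]$. Then $|\sO|=K$. Let
\[
\epsilon^2=\frac12\min\Big\{1,\frac{CD_0\log m}{N\log(2eN)}\Big\}.
\]
There is one start state, one selector for each option, and one context for each $(u,\chi)\in\mathcal U\times\{\pm1\}^m$. Options terminate exactly at selectors. The policy $\mu$ picks option $o$ at selector $o$, and a fixed option elsewhere. An instance is indexed by $\theta\in[m]$ and $\iota\in[k]^{\mathcal U}$, and uses $\nu=\nu_C$. Its transitions are as follows.
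\begin{itemize}
\item The start state leads to the selector $(u,\iota_u)$, with $u$ uniform.
\item Every selector $(u,j)$ leads to the context $(u,\chi)$, with $\chi$ uniform.
\item The context $(u,\chi)$ leads to a payoff state $\xi$ with $\xi_{(v,\iota_v)}=z_v$ for $v\in\mathcal U$. All other coordinates are independent fair signs.
\end{itemize}
To define $z$, put $\varrho_v(u)=\epsilon\langle v,u\rangle/D_0$. Let $(\sigma_t)_{t\ge0}$ be a Markov chain on $\{\pm1\}$ that starts at $\chi_\theta$ and flips at rate $1/2$, so that $\E\sigma_t=e^{-t}\chi_\theta$. Set $z_v=\sgn(\varrho_v)\,\sigma_{\log(1/|\varrho_v|)}$ if $\varrho_v\neq0$, and let $z_v$ be an independent fair sign otherwise. Then $\E z_v=\varrho_v(u)\chi_\theta$.

Define the \emph{reference law} of $z$ by starting the chain from a fair sign instead. For any nonempty $\mathcal V\subseteq\mathcal U$, the vector $(z_v)_{v\in\mathcal V}$ depends on the starting sign only through the value of the chain at the earliest time used. By (F1) and data processing,
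\begin{equation}
\label{eq:degraded}
\mathrm{KL}\big(\text{law of }(z_v)_{v\in\mathcal V}\,\big\|\,\text{reference law}\big)\le\max_{v\in\mathcal V}\varrho_v(u)^2 .
\end{equation}

\textbf{Step 2: Completeness.}
Let $\phi_\theta$ equal $(\chi_\theta u,0)$ at the context $(u,\chi)$, $(0,a)$ at payoff states, and zero elsewhere. Let $\Phi=\{\phi_\theta:\theta\in[m]\}$. Take any $f\in\sF_\Phi$, and let $h_o$ be the last coefficient of its head $o$. We compute $\sT f$ in instance $(\theta,\iota)$.

It vanishes at the start state and at $\bot$. It vanishes at selectors because every coordinate of $\chi$ has mean zero. It equals $a$ at payoff states. At the context $(u,\chi)$ it equals $\frac12h_o\varrho_v(u)\chi_\theta$ if $o=(v,\iota_v)$ for some $v$, and zero otherwise. So every head of $\sT f$ is linear in $\phi_\theta$. Since $\sT$ preserves the bound $B$, the class $\sF_\Phi$ is complete.

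\textbf{Step 3: Reduction to decoding.}
Contexts have occupancy $1/8$. At $(u,\chi)$ the active option is $(u,\iota_u)$, and its value is $\epsilon\chi_\theta/2$. Let $\hat\theta_u$ be the index of the nearest function in (F3) to the values of $\hat Q$ for this option at the contexts $(u,\cdot)$ and action $-1$. Draw $\theta$, $\iota$ and $u^*\in\mathcal U$ uniformly and independently. We will show that
\begin{equation}
\label{eq:decode}
\Pr(\hat\theta_{u^*}\ne\theta)\ge1/3 .
\end{equation}
Given this, the fraction of $u$ with $\hat\theta_u\ne\theta$ is at least $1/9$ with probability at least $1/4$. This holds on average over instances, and hence on some instance. By (F3), the squared error on that event is at least $\frac18\cdot\frac19\cdot\frac{\epsilon^2}8=(\epsilon/24)^2$. The theorem follows because $D_0\ge D/2$.

\textbf{Step 4: Hiding the unnamed options.}
Generate transition $i$ by drawing a whole path
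\[
\text{start}\to(u_i,\iota_{u_i})\to(u_i,\chi_i)\to\xi_i\to\bot\to\bot,
\]
a uniform action, and an independent \emph{stage}, which says which step of the path is recorded. Let $(z_{i,v})_v$ be the vector used to generate $\xi_i$. The law of the stage is the same in all instances. The recorded step starts at a context with probability $1/(4C)$.

Let $\mathcal V$ consist of $u^*$ and of those $u_i$ whose recorded step starts at the start state or a selector. Let $I$ index the recorded steps that start at a context or a payoff state. Let $\Xi$ consist of
\begin{itemize}
\item $u^*$, all stages, all actions and all $u_i$;
\item $\chi_i$ for every $i$ whose recorded step does not start at a payoff state;
\item $\iota_v$ for $v\in\mathcal V$.
\end{itemize}
Then $\Xi$ is independent of $\theta$. Together with the matrix $Y=(\xi_{i,o})_{i\in I,o\in\sO}$, it determines the dataset, $u^*$ and $\iota_{u^*}$. So $\hat\theta_{u^*}$ is a possibly randomized function of $(\Xi,Y)$.

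Condition on $\theta$, $\Xi$ and all $z_{i,v}$. The blocks of columns $\{v\}\times[k]$ of $Y$ are then independent. For $v\notin\mathcal V$, the block has one fixed column in a uniformly random position, and its other columns are uniform. Its likelihood ratio with respect to a uniform block is $2^{|I|}/k$ times the number of columns equal to the fixed one. Under the uniform law, this ratio has mean one and variance at most $2^N/k$. The block is therefore within total variation distance $\frac12\sqrt{2^N/k}=1/(6L)$ of uniform.

Let $Y'$ be $Y$ with all blocks $v\notin\mathcal V$ replaced by independent uniform blocks. The laws of $(\theta,\Xi,Y)$ and $(\theta,\Xi,Y')$ are within total variation distance $1/6$.

\textbf{Step 5: Information in the named options.}
Given $\Xi$, the matrix $Y'$ consists of independent fair signs and the rows $(z_{i,v})_{v\in\mathcal V}$ for $i\in I$. These rows are independent given $(\theta,\Xi)$. If step $i$ starts at a payoff state, then $\chi_i$ is not in $\Xi$, and row $i$ has exactly the reference law. If it starts at a context, Eq.~\eqref{eq:degraded} bounds the divergence of row $i$.

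In the latter case, given the stages, $u_i$ is independent of $\mathcal V$, and $|\mathcal V|\le N$. Hoeffding's inequality gives $\Pr(\langle v,u_i\rangle^2>D_0t)\le2e^{-t/2}$ for each fixed $v$. Hence, conditionally on the stages,
\[
\E\max_{v\in\mathcal V}\varrho_v(u_i)^2\le\frac{\epsilon^2}{D_0}\int_0^\infty\min\{1,2Ne^{-t/2}\}\,\dd t=\frac{2\epsilon^2\log(2eN)}{D_0}.
\]
Summing over rows, the mutual information between $\theta$ and $(\Xi,Y')$ is at most
\[
\frac N{4C}\cdot\frac{2\epsilon^2\log(2eN)}{D_0}\le\frac14\log m .
\]
By (F2), every decoder based on $(\Xi,Y')$ errs with probability at least $1/2$. By Step~4, every decoder based on $(\Xi,Y)$ errs with probability at least $1/2-1/6=1/3$. This proves Eq.~\eqref{eq:decode}.
\end{proof}

\end{document}
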